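# On Adaptation to an Unknown Monotone Link by a Transformation Technique

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the law of a response depends on $d\ge2$ covariates only through an unknown transformation of known Hölder smoothness $\beta>1$, and has monotone likelihood ratio in the transformed variable. Nothing else is assumed about this link. The design density is Lipschitz and bounded below, and the transformation increases regularly in one covariate. For each link, treated as known, we determine up to a logarithmic factor the sup-norm minimax risk for the level surfaces that cross the design region. If $\beta\le d$, a single estimator, computable in $O(n\log n)$ operations, attains this risk within a factor $C(\log n)^3$ for all links at once. If $\beta>d$, every estimator loses a power of $n$ at some link, which may depend on $n$, even when the errors are normal.

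**Key Words :** Adaptive estimation; Composite regression; Hellinger distance; Monotone likelihood ratio; Ranks.

## 1. INTRODUCTION

Several methods let a regression estimator benefit from features of the model that are not specified in advance. Among them are methods for unknown link functions (Han, 1987, Horowitz and Mammen, 2007), for unknown transformations of the response (Chiappori, Komunjer and Kristensen, 2015), and for unknown error laws (Linton and Xiao, 2007, Jirak, Meister and Reiß, 2014). Their ideal is adaptation in the sense of Stone (1975) and Bickel (1982): to do as well as if the nuisance part of the model were known.

Park *et al.* (1997) suggested transforming the design by a pilot estimate and then regressing the response on the transformed design. Kim and Park (1996) analysed the version whose weights depend on the transformed scale. For a smooth monotone function of one variable, they proved that it reduces the bias from order $h^2$ to order $h^4$. The method rests on the observation that regression would be easy if the right transformation were available. With several covariates much more is at stake, since the right transformation makes the problem one-dimensional. The question is then how well the transformation can be learned when the way in which the response depends on it is unknown.

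We study this question with the whole conditional law of the response, called the link, as the nuisance parameter. The link is only required to have monotone likelihood ratio. It may be discontinuous, discrete, nonregular or free of noise, and the optimal rate changes from one link to another. We identify that rate, up to a logarithmic factor, for every link. Under the assumptions of Section 2, we then show that adaptation within logarithmic factors, uniformly over links, is possible if and only if the smoothness $\beta$ of the transformation is at most the dimension $d$. The usual case of two derivatives is thus adaptive in every dimension $d\ge2$.

The closest work on composite functions is that of Juditsky, Lepski and Tsybakov (2009), who obtained worst-case sup-norm rates over Hölder classes of links in Gaussian noise. Baraud and Birgé (2014) gave model selection bounds in integrated loss, and Wu and Maggioni (2024) gave a fast method for transformations that project onto a curve. Our benchmark, like that of Donoho and Liu (1991), is a Hellinger modulus. Compton and Valiant (2025) nearly attain such a modulus for a single location parameter when the errors are an unknown mixture of symmetric log-concave laws. To our knowledge, neither link-by-link optimality for a nonparametric transformation nor the threshold $\beta=d$ has been established before.

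Two ingredients are borrowed. Iterating an estimated transformation goes back to Ruppert and Cline (1994), and a related iteration for a linear index to Hristache, Juditsky and Spokoiny (2001). Lemma 1(a) is a form of the reverse data processing inequality of Bhatt *et al.* (2021) and Pensia, Jog and Loh (2024). Section 2 describes the method, states the results and gives examples. The proofs are in Section 3.

## 2. THE ESTIMATOR

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$. Here $X=(Z,U)$ takes values in $\mathcal X=[0,1]^{d-1}\times[-1,2]$, $d\ge2$, and

$$Y\mid X=x\ \sim\ P_{G(x)}. \tag{2.1}$$

Both the transformation $G$ and the *link* $P=(P_t)_{t\in\mathbb R}$, a family of laws on the line, are unknown. We take $G(z,u)$ to be increasing in $u$. Replacing $G$ by an increasing function of $G$ only changes the link, so we normalise by $G(0,u)=u$. We estimate $G$ through its level surfaces $u=\Gamma(z,t)$, defined by

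$$G(z,\Gamma(z,t))=t,\qquad (z,t)\in[0,1]^d .$$

The idea is as follows. If the transformation is known within $h$, regression on the transformed design reveals the link only at resolution $h$. A local fit based on this blurred link has a bias of order $h$, which seems to leave no room for progress. However, the bias can be made almost constant along a level surface. It can then be measured at $z=0$, where $G$ is known, and subtracted. This reduces the error by a fixed factor, and the operation is repeated.

Below, $\beta>1$ and $L\ge3$ are the known constants in assumptions (i) to (iii), and $r=\lceil\beta\rceil-1$. The constants $C_0$, $K$ and the small powers of two $\eta$, $\ell_0$ depend only on $(\beta,L,d)$ and are fixed in Section 3. The data are split into $2\lceil\log_2n\rceil+1$ blocks of equal size $N$, any remainder being discarded.

*The score of two samples.* For $p,q\in[0,1]$ and laws $Q,Q'$, put

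$$\varphi(p,q)=\frac{(q-p)_+^2}{\min(q,1-p)},\qquad v(Q,Q')=\sup_S\varphi(Q(S),Q'(S)),$$

where $0/0=0$ and $S$ ranges over upper half-lines. Note that $0\le v\le1$.

Consider a "lower" and an "upper" sample of responses, with empirical laws $\hat Q^-$ and $\hat Q^+$. Let $M$ be the smaller sample size and $\tau^2=4(\beta+4)(\log n)/M$. If $\hat v=v(\hat Q^-,\hat Q^+)\ge144\tau^2$, take the first maximising half-line of the form $S=[Y_j,\infty)$, and write $p=\hat Q^-(S)$, $q=\hat Q^+(S)$. The *score* and its *strength* are

$$\psi(y)=\frac{q-p}{\min(q,1-p)}\Big\{1_S(y)-\frac{p+q}2\Big\},\qquad \tilde v=\hat v. \tag{2.2}$$

Otherwise, or if $M=0$, set $\psi=0$ and $\tilde v=0$.

*Nodes.* For a power of two $\ell\le\ell_0$, divide $[0,1]^d$ into cubes of side $\ell$. The *$\ell$-nodes* of the cube with lower corner $y$ are the points of $y+\ell\{1,\dots,r+1\}^d/(r+2)$. Given estimates of $\Gamma$ at the $\ell$-nodes, $\hat\Gamma$ denotes their interpolant, which on each cube is a polynomial of degree $r$ in each variable.

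*The start.* Put $\kappa=\ell_0^\beta/(8dL^2)$ and use the first block. For an $\ell_0$-node $(z_0,t_0)$ and $u\in\kappa\mathbb Z\cap[-1,2-\kappa]$, compare the responses from the boxes $(0,t_0)+[0,\kappa]^d$ and $(z_0,u)+[0,\kappa]^d$. Call $u$ *high* if the strength is positive with the second box as the upper sample, and *low* if it is positive with the roles reversed. If there are a low $u'$ and a high $u''$ with $|u'-u''|\le6dL^2\kappa$, estimate $\Gamma(z_0,t_0)$ by the smallest such $u'$. If this fails at some node, stop and report $\hat\Gamma(z,t)=t$ and $\hat\delta=2$.

*The step from $\ell$ to $\ell/2$.* Put $b=\eta\ell$, and let $h$ be the power of two in $[LC_0\ell^\beta,2LC_0\ell^\beta)$. For each $(\ell/2)$-node $(z_0,t_0)$, let

$$I=[t_0,t_0+b),\qquad I^*=[t_0-10b,t_0+10b].$$

The transformed design points $\hat t_i\in I^*$ are defined by $U_i=\hat\Gamma(Z_i,\hat t_i)$, and observations with no solution are ignored. Only the position of $\hat t_i$ in the grid $t_0+\eta h\mathbb Z$ will matter. It is found by bisection, which also serves as the definition should $\hat\Gamma$ fail to be increasing. The step uses two new blocks.

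(a) Divide $I$ into bins of length $h$. For each bin $T$, take from the first block the lower sample $\{Y_i:\hat t_i\in T-3h\}$ and the upper sample $\{Y_i:\hat t_i\in T+3h\}$. For $t\in T$, denote their score and strength by $\psi_t$ and $v_t$. Put $V=b^{-1}\int_Iv_t\,dt$.

(b) If $Nb^dV<K\log n$ at some node, stop. Report the current $\hat\Gamma$, truncated to $[-1,2]$, and $\hat\delta=C_0\ell^\beta$.

(c) Otherwise let $T_z(s)$ be the average of $\psi_{\hat t_i-s}(Y_i)$ over the observations of the second block with $Z_i\in z+[0,b]^{d-1}$ and $\hat t_i-s\in I$. An empty average is zero. With $\chi$ denoting truncation to $[-1,1]$, put

$$\theta(z)=\frac{\eta h}2\sum_{s\in\eta h\mathbb Z\cap[-7h,7h)}\chi\{4T_z(s)/V\}. \tag{2.3}$$

(d) Using the polynomial of the cube that contains the node, estimate $\Gamma(z_0,t_0)$ by

$$\hat\Gamma(z_0,t_0-\hat\Delta),\qquad \hat\Delta=\theta(z_0)-\theta(0)+\hat\Gamma(0,t_0)-t_0. \tag{2.4}$$

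Our assumptions are the following :

(i) the unknown design density $f$ satisfies $1/L\le f\le L$ and is $L$-Lipschitz on $\mathcal X$;

(ii) the partial derivatives of $G$ of orders $1,\dots,r$ are bounded by $L$, and those of order $r$ are Hölder continuous with exponent $\beta-r$ and constant $L$;

(iii) $\partial G/\partial u\ge1/L$ and $G(0,u)=u$;

(iv) $G(z,-1)\le0$ and $G(z,2)\ge1$, so that the surfaces to be estimated cross $\mathcal X$;

(v) for $s<t$, the density $dP_t/d(P_s+P_t)$ has a nondecreasing version.

Assumption (v) is monotone likelihood ratio. It holds for $Y=\Psi(\mu(G(X))+\epsilon)$ whenever $\mu$ and $\Psi$ are nondecreasing and the independent error $\epsilon$ has a log-concave density. It also holds for binary and Poisson responses with any nondecreasing mean.

Let $\mathcal G$ be the class defined by (ii) to (iv), and $\|\cdot\|$ the supremum norm on $[0,1]^d$. The benchmark is

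$$R_n(P)=\inf_{\tilde\Gamma}\sup_{G\in\mathcal G}E\|\tilde\Gamma-\Gamma\|,$$

where $\tilde\Gamma$ may use the true $P$ and $f$. Write $H^2(Q,Q')=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$ and, with $I$ ranging over intervals,

$$J(\ell)=\min_{I\subset[0,1],\,|I|=\ell}\int_IH^2(P_t,P_{t+\ell^\beta})\,dt,$$

$$\ell_n=\sup\{\ell\in(0,1]:n\ell^{d-1}J(\ell)\le1\},\qquad \delta_n(P)=\ell_n^\beta. \tag{2.5}$$

In the three theorems, (i) to (v) are in force and $n\ge n_0$. The constants $c,C,n_0$ depend only on $(\beta,L,d)$, and in particular not on the link.

**Theorem 1.** *(Known link.)* For every $\beta>1$ and every link $P$,

$$c\,\delta_n(P)\le R_n(P)\le C(\log n)^{3\beta/d}\delta_n(P).$$

**Theorem 2.** *(Adaptation.)* Let $1<\beta\le d$. For every link $P$ and every $G\in\mathcal G$, with probability at least $1-n^{-\beta}$,

$$\|\hat\Gamma-\Gamma\|\le\hat\delta\le C(\log n)^{3\beta/d}\delta_n(P). \tag{2.6}$$

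Consequently $\sup_{G\in\mathcal G}E\|\hat\Gamma-\Gamma\|\le C(\log n)^3R_n(P)$. The estimator uses the responses only through their ranks, and requires $O(n\log n)$ arithmetic operations and comparisons.

**Theorem 3.** *(Failure of adaptation.)* Let $\beta>d$. There is a set $\mathcal P_n$ of links $P_t=N(\mu(t),1)$, with $\mu$ nondecreasing and $0\le\mu\le1$, such that

$$\sup_{P\in\mathcal P_n}R_n(P)\le C(\log n)^{3\beta/d}n^{-2\beta/(3\beta+3d)},$$

$$\inf_{\tilde\Gamma}\sup_{P\in\mathcal P_n}\sup_{G\in\mathcal G}E\|\tilde\Gamma-\Gamma\|\ge c\,n^{-\beta/(2\beta+d)}.$$

The two exponents differ by $\beta(\beta-d)/\{3(\beta+d)(2\beta+d)\}>0$.

By (2.6), $\hat\Gamma\pm\hat\delta$ is also a confidence band that is valid for all links and whose width adapts to the true one. The threshold has a simple explanation. A bin on the transformed scale contains about $n\ell^\beta$ observations, while a local fit uses about $n\ell^d$. When $\beta\le d$, each piece of the link is learned from at least as many observations as it is applied to.

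The regression function $m(x)=E(Y\mid X=x)$ can now be estimated by a second stage of the type studied by Kim and Park (1996). Let $\hat G(z,u)$ be the Lebesgue measure of $\{t\in[0,1]:\hat\Gamma(z,t)\le u\}$. On an independent sample of size $n$, regress $Y_i$ on $\hat G(X_i)$ by local polynomials of degree $\lceil\gamma\rceil-1$. Use the triangular kernel and the bandwidth $C'\hat\delta+n^{-1/(2\gamma+1)}$, with $C'$ a large constant. Let $\hat m(x)$ be the fit at $\hat G(x)$.

**Corollary.** Assume (i) to (v), $1<\beta\le d$ and $(\log n)^3\delta_n(P)\to0$. Suppose that, for $t\in[0,1]$, $P_t$ has bounded variance and a mean $\mu(t)$ of Hölder smoothness $\gamma\ge1$. If $0<G(x)<1$, then

$$\hat m(x)-m(x)=O_p\big\{(\log n)^3\delta_n(P)+n^{-\gamma/(2\gamma+1)}\big\}.$$

Some examples show the range of these results. If $H^2(P_t,P_{t+a})\asymp a^\nu$ uniformly for $t\in[0,1]$ and $0<a\le1$, then $\delta_n(P)\asymp n^{-\beta/(\nu\beta+d)}$. This gives the first three rows below, in which $Y=\mu(G(X))+\epsilon$ with $\mu$ increasing. In the last row, $J(\ell)\asymp\ell^{2\beta+5}$.

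| $\mu$ | $\epsilon$ | order of $\delta_n(P)$ |
|---|---|---|
| bi-Lipschitz | normal | $n^{-\beta/(2\beta+d)}$ |
| bi-Lipschitz | uniform or exponential | $n^{-\beta/(\beta+d)}$ |
| strictly increasing | zero | $n^{-\beta/d}$ |
| $(t-1/2)^3$ | normal | $n^{-\beta/(2\beta+d+4)}$ |

For $\beta\le d$, one estimator attains all these rates up to logarithms, without being told which case holds. In the first row the Corollary gives the same rate for $m(x)$, although $m$ may be no smoother than Lipschitz. In the second row it does so if $\mu$ has smoothness $\beta$ and $\beta\le d-1$. The third row says that the ranking of $n$ random points by $G$ determines the level surfaces almost as accurately as the exact values of $G$ at those points.

## 3. LEMMAS AND PROOFS

Put $\lambda=\log n$, so that $N\asymp n/\lambda$, and write $Q\psi=\int\psi\,dQ$. We write $Q\preceq Q'$ for stochastic order. Assumption (v) implies $P_s\preceq P_t$ for $s<t$. Since $\varphi(p,q)$ is nonincreasing in $p$ and nondecreasing in $q$,

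$$Q_1\preceq Q_2,\ \ Q_3\preceq Q_4\quad\Longrightarrow\quad v(Q_1,Q_4)\ge v(Q_2,Q_3). \tag{3.1}$$

The constants $C_0,\eta,\ell_0,K$ and a further constant $A\ge1$ are chosen in this order. In the lemmas and the Proposition, $c$ and $C$ do not depend on the last four. An event is *negligible* if its probability, given the blocks used earlier, is at most $Cn^{-\beta-3}$. We use repeatedly that a binomial count with mean $a$ is below $a/2$ with probability at most $e^{-a/8}$.

**Lemma 1.** *(Hellinger distance under monotone likelihood ratio.)* Suppose that $q=dQ'/d(Q+Q')$ is nondecreasing.

(a) With $v=v(Q,Q')$, we have $H^2(Q,Q')\le v\log(e/v)$.

(b) If $Q'\preceq Q''$, then $H^2(Q,Q')\le H^2(Q,Q'')$.

**Proof.** Put $p=1-q$ and $w=(1-p/q)_+$. For $0<a<1$, the set $S_a=\{w>a\}$ is an upper half-line, and $Q'(S_a)-Q(S_a)\ge aQ'(S_a)$. Hence $Q'(S_a)\le\min(1,v/a^2)$, and

$$\int_{q>p}(\sqrt q-\sqrt p)^2d(Q+Q')\le\int w^2dQ'=\int_0^12aQ'(S_a)\,da\le v\log(e/v).$$

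The integral over $\{p>q\}$ has the same bound, by the same argument with lower half-lines. This proves (a).

Let $g_j$ be $\sqrt{q/p}$ truncated to $[1/j,j]$, a nondecreasing function. The inequality between arithmetic and geometric means, followed by $Q'\preceq Q''$, gives

$$2\{1-H^2(Q,Q'')\}\le Qg_j+Q''(1/g_j)\le Qg_j+Q'(1/g_j).$$

As $j\to\infty$, the right side tends to $2\{1-H^2(Q,Q')\}$ by dominated convergence. This proves (b).

By part (b), $J$ is nondecreasing, and $J(k\ell)\ge kJ(\ell)$ for positive integers $k\le1/\ell$. Also $J(\ell)\le\ell$, so that $\delta_n(P)\ge n^{-\beta/d}$. Put

$$\ell^*=\lceil(A\lambda^3)^{1/d}\rceil\,\ell_n .$$

**Lemma 2.** *(Information above the scale $\ell^*$.)* If $\ell^*<a\le1$, then $na^d\ge A\lambda^3$, and every interval $I\subset[0,1]$ of length $a$ satisfies

$$a^{-1}\int_Iv(P_t,P_{t+a^\beta})\,dt\ge\frac{A\lambda^2}{4na^d}.$$

**Proof.** Let $k=\ell^*/\ell_n$. Since $a/k>\ell_n$,

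$$na^d\ge na^{d-1}J(a)\ge k^d\,n(a/k)^{d-1}J(a/k)>A\lambda^3 .$$

Now apply Lemma 1(a) and the inequality $v\log(e/v)\le3\lambda(v+n^{-2})$, valid for $0\le v\le1$.

**Lemma 3.** *(Properties of the score.)* Let the lower and upper samples be i.i.d. from $Q^-$ and $Q^+$, with sizes at most $n$. The score is nondecreasing, $|\psi|\le1$, and

$$Q\psi^2\le\tilde v+|Q\psi|\quad\text{for every law }Q. \tag{3.2}$$

Outside a negligible event,

$$\tilde v/4\le Q^+\psi\le\tilde v,\qquad -\tilde v\le Q^-\psi\le-\tilde v/4, \tag{3.3}$$

$$\tilde v\ge v(Q^-,Q^+)/2-160\tau^2 . \tag{3.4}$$

**Proof.** All claims except (3.4) are trivial when $\tilde v=0$. When $\tilde v>0$, use the notation of (2.2) and put $\rho=\min(q,1-p)$, $w=(q-p)/\rho\le1$ and $\bar p=(p+q)/2$. Then $\tilde v=w^2\rho\le\rho$ and $\bar p(1-\bar p)\le\rho$. The identity

$$Q\psi^2=w^2\{\bar p(1-\bar p)+(Q(S)-\bar p)(1-2\bar p)\}$$

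gives (3.2).

We next use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Let $\hat Q$ be the empirical law of $M'$ observations from $Q$, and let $S$ range over upper and lower half-lines. Then each of

$$\sup_S\frac{Q(S)-\hat Q(S)}{Q(S)^{1/2}},\qquad \sup_S\frac{\hat Q(S)-Q(S)}{\hat Q(S)^{1/2}}$$

exceeds $\tau$ with probability at most $16M'e^{-M'\tau^2/4}$. Thus, outside a negligible event,

$$|\hat Q^\pm(S)^{1/2}-Q^\pm(S)^{1/2}|\le\tau\quad\text{for all half-lines }S. \tag{3.5}$$

The function $(x,y)\mapsto(y^2-x^2)_+/y$ is 2-Lipschitz in each variable on the positive quadrant. Applying this to half-lines and to their complements gives $|\hat v^{1/2}-v(Q^-,Q^+)^{1/2}|\le4\tau$. Since $\hat v\le\tilde v+144\tau^2$, (3.4) follows.

Finally, let $\tilde v>0$, so that $\tau\le\tilde v^{1/2}/12\le\rho^{1/2}$. Apply (3.5) to the maximising $S$ if $\rho=q$, and to its complement otherwise. This gives $|Q^\pm(S)-\hat Q^\pm(S)|\le3\tau\rho^{1/2}$, whence

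$$|Q^\pm\psi-\hat Q^\pm\psi|\le3\tau\tilde v^{1/2}\le\tilde v/4 .$$

As $\hat Q^\pm\psi=\pm\tilde v/2$, we obtain (3.3).

Say that the estimates are *accurate at scale $\ell$* if their errors at all $\ell$-nodes are at most $\ell^\beta$. In Lemmas 4 to 6 we condition on the earlier blocks, assume accuracy at scale $\ell$, and fix an $(\ell/2)$-node $(z_0,t_0)$. Define

$$\Delta(z,t)=G(z,\hat\Gamma(z,t))-t,$$

so that $G(X_i)=\hat t_i+\Delta(Z_i,\hat t_i)$.

**Lemma 4.** *(The transformed design.)* There is $C_0\ge1$ such that, on each cube of side $\ell$,

$$|\hat\Gamma-\Gamma|+\ell|\nabla(\hat\Gamma-\Gamma)|\le C_0\ell^\beta. \tag{3.6}$$

Let $\eta\le1/\{40(r+2)\}$, and let $\ell_0$ be small enough, given $\eta$. Then $h\le b$, and the following hold.

(a) On $[0,1]^{d-1}\times I^*$, we have $|\Delta|\le h$, and $(Z,\hat t)$ has density at least $1/(2L^2)$.

(b) For $z\in\{0,z_0\}$, on $(z+[0,b]^{d-1})\times I^*$ this density varies by a factor of at most $1+\eta$, and $\Delta$ oscillates by at most $\omega=C\eta h$.

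**Proof.** By the inverse function theorem, $\Gamma$ has $\beta$-Hölder norm at most $C$, and $1/L\le\partial_t\Gamma\le L$. Its Taylor polynomial of degree $r$ therefore satisfies a bound of the form (3.6). The difference between $\hat\Gamma$ and this polynomial is at most $C\ell^\beta$ at the nodes. Scaling and the equivalence of norms on a finite-dimensional space give (3.6).

Since $\beta>1$, a small $\ell_0$ ensures $h\le b$ and $\partial_t\hat\Gamma\ge1/(2L)$. The node is at distance at least $20b$ from the faces of its cube of side $\ell$. So $\hat\Gamma(z,\cdot)$ is a single polynomial on $I^*$, and each set in (b) lies in a single cube. For $t\in I^*$, the value $\Gamma(z,t)$ is at distance at least $10b/L$ from $-1$ and $2$, while $|\hat\Gamma-\Gamma|\le h/L$. Hence $(z,\hat\Gamma(z,t))\in\mathcal X$ and $|\Delta|\le h$. The density of $(Z,\hat t)$ is $f(z,\hat\Gamma)\partial_t\hat\Gamma$, which proves (a).

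Put $\alpha=\min(1,\beta-1)$. On a set in (b), the density oscillates by at most $C\ell^\alpha$. Moreover

$$\Delta=(\hat\Gamma-\Gamma)\int_0^1\partial_uG\{z,\Gamma+a(\hat\Gamma-\Gamma)\}\,da .$$

The first factor is at most $h$ in absolute value and oscillates by at most $C\eta h$. The second is at most $L$ and oscillates by at most $C\ell^\alpha$. Taking $\ell_0^\alpha\le c\eta$ proves (b).

Here are the mean scores at a shift $s$:

$$\Lambda_t(s)=P_{t+s}\psi_t,\qquad \Lambda(s)=b^{-1}\int_I\Lambda_t(s)\,dt,\qquad W(s)=|\Lambda(s)|+3V .$$

The function $\Lambda$ is unknown, but it does not depend on $z$.

**Lemma 5.** *(Shape of the mean score.)* Suppose that (3.3) holds for every bin. Then $\Lambda$ is nondecreasing, $\Lambda(5h)\ge V/4$ and $\Lambda(-5h)\le-V/4$. For every real $s$,

$$b^{-1}\int_I|\Lambda_t(s)|\,dt\le W(s),\qquad b^{-1}\int_IP_{t+s}\psi_t^2\,dt\le W(s). \tag{3.7}$$

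**Proof.** Given their sizes, the two samples for the bin containing $t$ are i.i.d. from mixtures $Q_t^-$ and $Q_t^+$ of members of the link. Since $|\Delta|\le h$,

$$P_{t-5h}\preceq Q_t^-\preceq P_{t-h},\qquad P_{t+h}\preceq Q_t^+\preceq P_{t+5h}. \tag{3.8}$$

The first assertions follow from (3.3), (3.8) and the monotonicity of $\psi_t$. In the same way, $\Lambda_t(s)\ge-v_t$ for all $t$ if $s\ge0$, and $\Lambda_t(s)\le v_t$ for all $t$ if $s\le0$. In either case $b^{-1}\int_I|\Lambda_t(s)|\,dt\le|\Lambda(s)|+2V$. Together with (3.2), this gives (3.7).

**Lemma 6.** *(Reduction of the error.)* Let $\eta$ be small and $K$ large enough. Suppose that (3.3) holds for every bin and that $Nb^dV\ge K\lambda$. Then, outside $C/\eta$ negligible events, the estimate (2.4) has error at most $(\ell/2)^\beta$.

**Proof.** Condition also on the first block of the step. Fix $z\in\{0,z_0\}$ and a shift $s$ in (2.3), and put $\Delta_z=\Delta(z,t_0)$.

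Represent each $Y_i$ as the quantile of $P_{G(X_i)}$ at an independent uniform variable. Let $Y_i^\pm$ be the corresponding quantile of $P_{\hat t_i+\Delta_z\pm\omega}$, and let $T^\pm$ be $T_z(s)$ computed from the $Y_i^\pm$. By Lemma 4(b) and monotonicity,

$$T^-\le T_z(s)\le T^+ .$$

Given their number $M$, the terms of $T^\pm$ are i.i.d. and bounded by one. The density of $\hat t_i-s$ is within a factor $1+\eta$ of the uniform density on $I$. Put $\sigma=s+\Delta_z\pm\omega$. By (3.7), the terms have mean within $\eta W(\sigma)$ of $\Lambda(\sigma)$, and second moment at most $2W(\sigma)$. Bernstein's inequality shows that

$$|T^\pm-\Lambda(\sigma)|\le2\eta W(\sigma) \tag{3.9}$$

except with probability $2\exp(-c\eta^2MV)$. Since $V\le1$, we have $Nb^d\ge K\lambda$. For large $K$, Lemma 4(a) thus gives $M\ge cNb^d$ outside a negligible event, and the failure of (3.9) is negligible too.

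Put $F=\chi(4\Lambda/V)$. If $|\Lambda(\sigma)|\le V$, then (3.9) gives $|\chi(4T^\pm/V)-F(\sigma)|\le32\eta$. If $|\Lambda(\sigma)|>V$, then $T^\pm$ has the sign of $\Lambda(\sigma)$ and $|T^\pm|\ge(1-8\eta)V$, so that the difference is zero. Therefore

$$F(s+\Delta_z-\omega)-32\eta\le\chi\{4T_z(s)/V\}\le F(s+\Delta_z+\omega)+32\eta. \tag{3.10}$$

By Lemma 5, $F$ is nondecreasing, equals $-1$ on $(-\infty,-5h]$ and equals $1$ on $[5h,\infty)$. Whatever its shape in between,

$$\frac12\int_{-7h}^{7h}F(s+a)\,ds=\theta^*+a\quad(|a|\le2h),\qquad\text{where }\ \theta^*=\frac12\int_{-7h}^{7h}F(s)\,ds .$$

Replacing the left side by its Riemann sum with mesh $\eta h$ changes it by at most $\eta h$. Take $\eta$ so small that $\omega\le h$, and sum (3.10) over $s$. We obtain

$$|\theta(z)-\theta^*-\Delta_z|\le C\eta h,\qquad z\in\{0,z_0\}.$$

The unknown bias $\theta^*$ is the same at both places. By (iii), $\Delta_0=\hat\Gamma(0,t_0)-t_0$. Hence $|\hat\Delta-\Delta_{z_0}|\le C\eta h$, and $t_0-\hat\Delta\in I^*$ for small $\eta$. Lemma 4(b) now gives

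$$|G\{z_0,\hat\Gamma(z_0,t_0-\hat\Delta)\}-t_0|=|\Delta(z_0,t_0-\hat\Delta)-\hat\Delta|\le C\eta h .$$

By (iii), the error of (2.4) is at most $C\eta\ell^\beta$. Choose $\eta$ so that $C\eta\le2^{-\beta}$.

**Lemma 7.** *(The start.)* Let $A$ be large enough. Outside a bounded number of negligible events, a successful start is accurate at scale $\ell_0$, and the start succeeds if $\kappa>\ell^*$.

**Proof.** Assume (3.3) and (3.4) for all the comparisons. On each box, $G$ oscillates by at most $dL\kappa$. If $u$ is high, then $Q^+\psi>Q^-\psi$, so some value of $G$ on the box at $(z_0,u)$ exceeds some value on the box at $(0,t_0)$. Hence $G(z_0,u)>t_0-2dL\kappa$, and $u>\Gamma(z_0,t_0)-2dL^2\kappa$. Likewise, a low $u$ is less than $\Gamma(z_0,t_0)+2dL^2\kappa$. A successful start therefore has errors at most $8dL^2\kappa=\ell_0^\beta$.

Now let $\kappa>\ell^*$. Choose grid points $u'$ and $u''$ such that $t_0-G(z_0,u')$ and $G(z_0,u'')-t_0$ both lie between $(2dL+2)\kappa$ and $(2dL+2+L)\kappa$. Then $|u'-u''|\le6dL^2\kappa$. All levels involved are within $\ell_0^\beta\le\eta\ell_0$ of $t_0$, so they belong to $(0,1)$ and the boxes lie in $\mathcal X$.

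In each of the two comparisons there is an $a$ such that $G\le a$ on the lower box and $G\ge a+2\kappa$ on the upper box. By (3.1) and Lemma 2, applied to $[a,a+\kappa]$,

$$v(Q^-,Q^+)\ge A\lambda^2/(4n\kappa^d).$$

Since $n\kappa^d\ge A\lambda^3$, the sample sizes are at least $cN\kappa^d$ outside negligible events. Thus $\tau^2\le C\lambda^2/(n\kappa^d)$. For large $A$, (3.4) shows that $u'$ is low and $u''$ is high.

**Proposition.** Let $\beta\le d$, and let $A$ be large enough. Suppose that the estimates are accurate at scale $\ell$ and that $b=\eta\ell>\ell^*$. Then, outside $C\ell^{-d}$ negligible events, the procedure does not stop at scale $\ell$.

**Proof.** The assumption $\beta\le d$ gives

$$h\ge\ell^\beta\ge\ell^d\ge b^d. \tag{3.11}$$

Nodes with the same $t_0$ share their bins, so there are at most $C/h\le C\ell^{-d}$ bins in all. By Lemma 2, $Nh\ge cA\lambda^2$. Lemma 4(a) then shows that, outside negligible events, all samples in part (a) of the step have size at least $cNh$. By (3.11), $\tau^2\le C\lambda^2/(nb^d)$.

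Since $h\ge b^\beta$, (3.1) and (3.8) give $v(Q_t^-,Q_t^+)\ge v(P_t,P_{t+b^\beta})$. By (3.4) and Lemma 2,

$$V\ge(A/8-C)\frac{\lambda^2}{nb^d}.$$

For large $A$, this implies $Nb^dV\ge K\lambda$ at every node.

**Proof of Theorem 2.** A step can be completed only if $Nb^d\ge1$. Thus at most $\lceil\log_2n\rceil$ steps are attempted, and the sum of $\ell^{-d}$ over these steps is $O(n)$. By (3.11), there are $O(n)$ nodes and bins in all. Hence $O(n)$ negligible events are involved, and their union has probability at most $n^{-\beta}$.

Outside this union, Lemmas 3, 6 and 7 show by induction that the estimates are accurate at every scale reached. Then $\|\hat\Gamma-\Gamma\|\le\hat\delta$ by (3.6). If the start fails, this inequality is trivial. By Lemma 7, the start can fail only if $\ell^*\ge\kappa$. By the Proposition, a stop at scale $\ell$ requires $\eta\ell\le\ell^*$. In both cases $\hat\delta\le C(\ell^*)^\beta$, which proves (2.6).

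The loss is always at most $3$, and $n^{-\beta}\le\delta_n(P)$. The expected loss is therefore at most $C\lambda^{3\beta/d}\delta_n(P)$. The comparison with $R_n(P)$ follows from the lower bound in Theorem 1, proved below.

The responses enter only through comparisons with other responses. Locating the $\hat t_i$ and sorting the responses within bins takes $O(N\log n)$ operations per step. The scores and $\theta(0)$ are computed once for each $t_0$, so each observation enters a bounded number of scores or averages. The remaining work is bounded for each node and bin. The total is $O(n\log n)$.

**Proof of Theorem 1.** For the upper bound, we change only part (a) of the step. For the bin $[a,a+h)$, use the known laws $Q^-=P_{a-h}$ and $Q^+=P_{a+2h}$. Choose an upper half-line $S$ with

$$\tilde v:=\varphi(Q^-(S),Q^+(S))\ge v(Q^-,Q^+)/2,$$

and form the score (2.2) from these exact probabilities, with $\psi=0$ if $\tilde v=0$. Then (3.2), (3.3), (3.4) and (3.8) hold surely, with $\tau=0$. Inequality (3.11) is no longer needed, and the preceding risk bound holds for every $\beta>1$.

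For the lower bound, choose $\ell\in(\ell_n/2,\ell_n]$ with $n\ell^{d-1}J(\ell)\le1$, and an interval $[a,a+\ell]$ attaining $J(\ell)$. Let $\zeta$ be a smooth function with compact support in $(0,1)^d$, with $0\le\zeta\le1$ and $\max\zeta=1$. Put

$$G_s(z,u)=u+s\,c_1\ell^\beta\zeta\{z/\ell,(u-a)/\ell\},\qquad0\le s\le1. \tag{3.12}$$

For a small constant $c_1\le1/2$, these functions belong to $\mathcal G$. The level surfaces of $G_0$ and $G_1$ differ by $c_1\ell^\beta$ in supremum norm. By Lemma 1(b), the squared Hellinger distance between the two laws of $(X,Y)$ is at most $L\ell^{d-1}J(\ell)\le L/n$. The Hellinger affinity of the two samples is thus at least $(1-L/n)^n\ge c$. Le Cam's two-point inequality gives $R_n(P)\ge c\,\delta_n(P)$.

**Proof of Theorem 3.** Let $k=\lceil n^{1/3}\rceil$, and let $\mathcal P_n$ consist of the normal links with means

$$\mu(t)=k^{-1}\sum_{j=1}^k1\{t\ge a_j\},\qquad a_j\in\big((j-1)/k,\,j/k\big).$$

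Since $H^2(N(x,1),N(y,1))=1-e^{-(x-y)^2/8}$, we have

$$H^2(P_t,P_{t+\ell^\beta})\ge ck^{-2}\,\#\{j:t<a_j\le t+\ell^\beta\}.$$

It follows that $J(\ell)\ge ck^{-2}\ell^\beta\{k(\ell-\ell^\beta)-2\}$. At $\ell=Cn^{-2/(3\beta+3d)}$ we have $k\ell\to\infty$, and so

$$n\ell^{d-1}J(\ell)\ge cn\ell^{\beta+d}/k>1$$

if $C$ is large. Thus $\ell_n\le\ell$, and Theorem 1 gives the first assertion.

For the second assertion, take (3.12) with $a=0$ and $\ell=n^{-1/(2\beta+d)}$. Let the $a_j$ be independent, each with a continuous density $\pi_j\le2k$ that vanishes outside its interval, and with distribution function $\Pi_j$. Condition on the design. Write $t_i=G_s(X_i)$, and let a dot denote differentiation in $s$.

Since $\beta>d$, we have $0\le\dot t_i\le c_1\ell^\beta\le1/k$. By the Chernoff and Markov inequalities, the design has the following two properties with probability at least $1/2$. First, for all $s$, each of the $k$ intervals contains at most $Cn/k\le Ck^2$ of the $t_i$. Second, $\sum_i\dot t_i^2\le Cc_1^2n\ell^{2\beta+d}=Cc_1^2$. Here $C$ does not depend on $c_1$. Fix such a design.

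Let $p_s$ be the density of the responses, averaged over the $a_j$. It is continuous in $s$. For almost every design and all but finitely many $s$, the $t_i$ are distinct and avoid the multiples of $1/k$. Near such an $s$, $p_s$ is a product of one factor for each interval and a factor that does not depend on $s$.

Consider the factor $p$ for the $j$th interval, and relabel its points as $t_1<\dots<t_M$. Let $q$ be the density under which the variables $\xi_i=Y_i-(j-1)/k$ are independent standard normal. Put

$$D_i=\prod_{l=i}^M\exp\{\xi_l/k-1/(2k^2)\},\qquad D_{M+1}=1 .$$

The likelihood ratio is $D_i$ when exactly the points $t_i,\dots,t_M$ are at or above $a_j$. Hence $p/q$ is a convex combination of the $D_i$, and summation by parts gives

$$p/q=1+\sum_{i=1}^M\Pi_j(t_i)(D_i-D_{i+1}),\qquad \dot p/q=\sum_{i=1}^M\dot t_i\,\pi_j(t_i)(D_i-D_{i+1}).$$

Under $q$, the $D_i-D_{i+1}$ are martingale differences in reverse order. Since $M\le Ck^2$, their $L^4(q)$ norms are at most $C/k$. Burkholder's inequality implies $\|\sum e_i\|_4^2\le C\sum\|e_i\|_4^2$ for martingale differences $e_i$. Therefore $\|\dot p/q\|_4^2\le C\sum_{i\le M}\dot t_i^2$. By Jensen's inequality,

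$$\|q/p\|_2^2\le\max_iE_qD_i^{-2}\le e^{3M/k^2}\le C .$$

The Fisher information of this factor thus satisfies

$$\int\dot p^2/p\le\|\dot p/q\|_4^2\,\|q/p\|_2\le C\sum_{i\le M}\dot t_i^2 .$$

Adding over the intervals gives $\int\dot p_s^2/p_s\le Cc_1^2$. Consequently,

$$\Big\{\int(\sqrt{p_1}-\sqrt{p_0})^2\Big\}^{1/2}\le\frac12\int_0^1\Big(\int\dot p_s^2/p_s\Big)^{1/2}ds\le Cc_1 .$$

Choose $c_1$ so that this is at most $1/2$. After averaging over the design, the two mixtures are at total variation distance at most $3/4$. The corresponding level surfaces differ by $c_1n^{-\beta/(2\beta+d)}$, and Le Cam's inequality completes the proof.

**Proof of the Corollary.** Condition on the first sample and assume (2.6). Let $\bar G$ be $G$ truncated to $[0,1]$. The measure of $\{t\in[0,1]:\Gamma(z,t)\le u\}$ is $L$-Lipschitz in $u$ and equals $\bar G(z,u)$ on $\mathcal X$. Hence $|\hat G-\bar G|\le L\hat\delta$.

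Let $w$ be the bandwidth, so that $w\to0$ and $nw\to\infty$. For large $n$, only points with $G(X_i)\in(0,1)$ receive weight. On this interval the density of $G(X)$ lies between $L^{-2}$ and $L^2$. With probability tending to one, at most $Cnw$ of the $G(X_i)$ are within $2w$ of $G(x)$. Likewise, the local polynomial moment matrix formed from $\{G(X_i)-G(x)\}/w$, divided by $nw$, has smallest eigenvalue at least $c$.

Replacing $G$ by $\hat G$ moves each relevant argument by at most $2L/C'$. As the kernel is Lipschitz, the matrix changes by at most $C/C'$, so it remains nondegenerate when $C'$ is large. The weights of $\hat m(x)$ are then bounded by $C/(nw)$, at most $Cnw$ of them are nonzero, and they reproduce polynomials in $\hat G$ of degree $\lceil\gamma\rceil-1$. Since $m=\mu(\hat G)+O(\hat\delta)$ at the points concerned,

$$\hat m(x)-m(x)=O_p\{\hat\delta+w^\gamma+(nw)^{-1/2}\}.$$

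The result follows from $\gamma\ge1$ and (2.6).
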